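\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate,algpseudocode,algorithm,hyperref,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\DNN}{\mathcal{DNN}}
\newcommand{\SPN}{\mathcal{SPN}}
\algnewcommand\Input{\item[\bf Input:] }
\algnewcommand\Output{\item[\bf Output:] }

\title{Copositive cuts for the doubly nonnegative relaxation: worst-case depth and nearly orthogonal instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

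\begin{abstract}
We study how deep a copositive cut through a doubly nonnegative matrix can be, or equivalently, how far such a matrix can lie from the completely positive cone in the Frobenius norm. We construct doubly nonnegative $m \times m$ matrices whose cosine with every completely positive matrix is $O(m^{-1/12})$, and we show that a cosine of $m^{-1/8}$ can always be reached. The largest relative distance between the two cones therefore tends to one at a polynomial rate. The same holds for the copositive cone and its standard semidefinite approximation. The construction rests on a sharp Fourier restriction estimate for Hermitian $3 \times 3$ matrices over a finite field.
\end{abstract}

\noindent
{\bf Keywords:} Copositive programming, completely positive cone, doubly nonnegative cone, cutting planes, finite field restriction estimates

\section{Introduction}
Let $\mathbb{S}^m$ be the space of real symmetric $m \times m$ matrices, with the trace inner product $\langle \cdot, \cdot \rangle$ and the Frobenius norm $\| \cdot \|$. Suppose that $Y \in \mathbb{S}^m$ is doubly nonnegative, i.e.\ positive semidefinite and entrywise nonnegative. The subject of this paper is the optimal value of
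\begin{equation}
	\min \left\{ \langle Y, X \rangle : \|X\| \leq 1,\ X \text{ copositive} \right\},
	\label{eq:Separation}
\end{equation}
where $X$ is called copositive if $a^\top X a \geq 0$ for all $a \geq 0$. This value is zero if $Y$ is completely positive, i.e.\ if $Y = BB^\top$ for some $B \geq 0$. Otherwise it is negative, and an optimal $X$ is the deepest cut separating $Y$ from the completely positive cone.

Such cuts exist only for $m \geq 5$, see Diananda \cite{diananda}. Burer and Dong \cite{burerdong} showed how to find them for $m = 5$, and Berman et al.\ \cite{berman} asked for a general method. Badenbroek and de Klerk \cite{bdk} solved \eqref{eq:Separation} by simulated annealing for ten extremal doubly nonnegative $6 \times 6$ matrices. After scaling to $\|Y\| = 1$, the values they report lie between $-0.069$ and $-0.005$, far from the trivial bound $-1$. One may ask whether this is an effect of the small dimension, or whether every doubly nonnegative matrix retains a fixed correlation with some completely positive matrix.

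The closest earlier result that we know concerns a question of Hiriart-Urruty and Seeger \cite{hus} on angles within the copositive cone. Using generalized quadrangles, Goldberg and Shaked-Monderer \cite{gsm} showed that a positive semidefinite matrix and a nonnegative matrix can be almost opposite. However, matrices of these two types, and their sums, have a nonnegative inner product with every doubly nonnegative $Y$, so they never give a cut. Klep et al.\ \cite{ksz} and \v{S}trekelj and Zalar \cite{sz} compared the cones by volume radius, which does not determine their distance in the worst direction.

We will show that the normalized value of \eqref{eq:Separation} can be arbitrarily close to $-1$, and we bound the rate from both sides by powers of $m$. We are not aware of an earlier proof of this limit, with any rate.

\subsection{Result and Algorithm Statement}
We write $\CP_m$, $\DNN_m$ and $\COP_m$ for the completely positive, doubly nonnegative and copositive cones, and $\SPN_m$ for the cone of sums of a positive semidefinite and a nonnegative matrix. These are closed convex cones, with $\CP_m^* = \COP_m$ and $\DNN_m^* = \SPN_m$.

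\begin{definition}
	Let $Y \in \mathbb{S}^m$ be nonzero. The \emph{depth} $\delta(Y)$ is the absolute value of \eqref{eq:Separation} divided by $\|Y\|$. The \emph{correlation} of $Y$ with the completely positive cone is
	\begin{equation*}
		\gamma(Y) := \max \left\{ \langle Y, Z \rangle / \|Y\| : Z \in \CP_m,\ \|Z\| \leq 1 \right\}.
	\end{equation*}
	Let $\delta_m$ be the maximum of $\delta(Y)$, and $\gamma_m$ the minimum of $\gamma(Y)$, over all nonzero $Y \in \DNN_m$.
\end{definition}

By Moreau's decomposition \cite{moreau}, $\delta(Y)$ is the distance from $Y / \|Y\|$ to $\CP_m$, and $\delta(Y)^2 + \gamma(Y)^2 = 1$. Our main result, Theorem \ref{thm:Main}, is that for some absolute constant $C$ and all $m$,
\begin{equation}
	m^{-1/8} \leq \gamma_m \leq C m^{-1/12}.
	\label{eq:Main}
\end{equation}
Thus, for some doubly nonnegative matrices, no completely positive approximation is appreciably better than the zero matrix. By duality, the same is true for the approximation of some copositive matrices by elements of $\SPN_m$.

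The instances for the upper bound are generated by Algorithm \ref{alg:Instance}, which also returns a cut. Here $e$ is the all-ones vector, $J = ee^\top$, and $C_0$ is the absolute constant from Theorem \ref{thm:Copositive}.

\begin{algorithm}[ht!]
	\caption{A doubly nonnegative matrix and an almost opposite copositive matrix}
	\label{alg:Instance}
	\begin{algorithmic}[1]
		\Input odd prime $q$.
		\Output $Y \in \DNN_m$ and $X \in \mathbb{S}^m$ such that, with probability at least $4/5$, $X \in \COP_m$ and $\|X + Y\| = O(m^{-1/12}) \|Y\|$.
		\Statex
		\State $m \gets q^6$
		\State Draw Hermitian $3 \times 3$ matrices $H_1, ..., H_m$ over $\F_{q^2}$ independently and uniformly
		\For{$r \in \{0, 1, 2\}$}
			\State Let $A_r \in \mathbb{S}^m$ have $(i,j)$-entry $1$ if $\rank(H_i - H_j) = r$, and $0$ otherwise
		\EndFor
		\State $Y \gets A_2 - (q-1) A_1 + (q^2 - q + 1) A_0 + (A_1 + qI)^2$
		\State $X \gets C_0 (q^2 I + J/q) - A_2$
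		\State \Return $Y$, $X$
	\end{algorithmic}
\end{algorithm}

Both $Y$ and $-X$ will turn out to be small perturbations of $A_2$, and it is easy to check that $Y \in \DNN_m$. The difficulty is to prove that $X$ is copositive, which says that the graph of $A_2$ has no large dense subgraphs. An eigenvalue bound for this graph cannot suffice, because it would place $X$ in $\SPN_m$.

\subsection{Outline of this paper}
Section \ref{sec:Preliminaries} collects the facts on Hermitian forms that we need. In Section \ref{sec:Restriction} we prove a restriction estimate, which rules out dense subgraphs when all Hermitian matrices are used as vertices. Section \ref{sec:Copositivity} transfers this property to the random sample, and both inequalities in \eqref{eq:Main} are then derived in Section \ref{sec:Depth}. A counting lemma from finite geometry is proved in Appendix \ref{app:Intersections}.

Throughout, $a \lesssim b$ means that $a \leq Cb$ for an absolute constant $C$.

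\section{Preliminaries on Hermitian forms}
\label{sec:Preliminaries}
Let $q$ be an odd prime. For a matrix $B$ over $\F_{q^2}$, let $B^*$ be its transpose with all entries raised to the power $q$. For $d \in \{2, 3\}$, the $d \times d$ matrices with $H^* = H$ form an $\F_q$-vector space $\Hm_d$ of dimension $d^2$. We give it the uniform probability measure $\mu$, to which all integrals and all norms $\| \cdot \|_p$ refer. A \emph{density} is a function $f \geq 0$ with $\int f = 1$. The characters of $\Hm_d$ are
\begin{equation*}
	\chi_\xi(H) := \exp( 2 \pi i \tr(\xi H) / q ), \qquad \xi \in \Hm_d,
\end{equation*}
and we write $\widehat{f}(\xi) := \int f \overline{\chi_\xi}$.

\emph{Points} and \emph{lines} are the subspaces of $\F_{q^2}^d$ of dimension one and two. For $d = 3$ they form a projective plane with $q^4 + q^2 + 1$ points and equally many lines, in which every point lies on $q^2 + 1$ lines. We identify each point with a fixed vector $x$ spanning it, and put $H[x] := x^* H x = \tr(xx^* H) \in \F_q$. Every rank one element of $\Hm_d$ is uniquely of the form $t xx^*$, with $x$ a point and $t \in \F_q \setminus \{0\}$. Similarly, if the columns of $B$ form a basis of a line $\ell$, then the Hermitian matrices with range contained in $\ell$ are the matrices $B \eta B^*$ with $\eta \in \Hm_2$.

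\begin{definition}
	Let $f$ be a density on $\Hm_d$. For a point $x$ and a line $\ell$, define
	\begin{equation*}
		F_x := \sum_{t \neq 0} \widehat{f}(txx^*) \chi_{txx^*}, \qquad
		G_\ell := \sum_{\xi \text{ with range } \ell} \widehat{f}(\xi) \chi_\xi, \qquad
		z_x := \|F_x\|_2^2.
	\end{equation*}
	We call $z_x$ the \emph{weight} of $x$, and we call $x$ \emph{heavy} if $z_x \geq 1/q$.
\end{definition}

The functions $F_x$ and $G_\ell$ are real and mutually orthogonal. The conditional expectation of $f$ given $H[x]$ is $1 + F_x$, so $0 \leq 1 + F_x \leq q$ and $z_x \leq q$. We write $F_x(c)$ for the value of $F_x$ on $\{ H : H[x] = c \}$. Likewise, for $d = 3$ and $B$ as above, the conditional expectation of $f$ given $B^* H B$ is
\begin{equation}
	f_\ell := 1 + \sum_{x \in \ell} F_x + G_\ell.
	\label{eq:Marginal}
\end{equation}
We may therefore view $f_\ell$ as a density on $\Hm_2$, whose weights are the $z_x$ with $x \in \ell$.

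The next lemma describes sums of two rank one matrices.
\begin{lemma}
	\label{lemma:RankOne}
	The following hold in $\Hm_d$.
	\begin{enumerate}[(i)]
		\item If $x \neq y$ are points and $t, t' \neq 0$, then the range of $txx^* + t'yy^*$ is the line through $x$ and $y$.
		\item Under $\mu$, the values $H[x]$ at any three distinct points are independent and uniform on $\F_q$.
		\item If $\xi$ has rank two and $x$ lies in its range, then $\xi - txx^*$ has rank one for at most one $t \in \F_q$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	The matrix in (i) is $B \Diag(t, t') B^*$, where $B$ has columns $x$ and $y$. In particular it has rank two. Hence the matrices $xx^*$ of three distinct points are linearly independent, which gives (ii). For (iii) we may assume $d = 2$. Then $\det(\xi - txx^*)$ is affine in $t$ and nonzero at $t = 0$.
\end{proof}

We also need the kernel of the orthogonal projection onto the span of the rank one characters,
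\begin{equation*}
	K_d(H) := \sum_{\rank \xi = 1} \chi_\xi(H) = \sum_{x} \left( q \mathbf{1}\{H[x] = 0\} - 1 \right).
\end{equation*}
The number of points with $H[x] = 0$ depends only on the rank of $H$ (see Bose and Chakravarti \cite{bose}). For $d = 2$ and ranks $0, 1, 2$ it equals $q^2 + 1$, $1$, $q + 1$. For $d = 3$ and ranks $0, 1, 2, 3$ it equals $q^4 + q^2 + 1$, $q^2 + 1$, $q^3 + q^2 + 1$, $q^3 + 1$. Substitution gives the following.

\begin{lemma}
	\label{lemma:Kernels}
	Let $W_r$ be the indicator function of the matrices of rank $r$ in $\Hm_d$. Then,
	\begin{align}
		K_2 &= (q - 1) - q^2 W_1 + q^2 (q - 1) W_0, \label{eq:K2} \\
		q^{-3} (K_3 + q^2 - q + 1) &= W_2 - (q - 1) W_1 + (q^2 - q + 1) W_0. \label{eq:K3}
	\end{align}
\end{lemma}

In particular, $K_3(0) \leq q^5$ and $|K_3(H)| \leq q^4$ for $H \neq 0$. On $\Hm_3$ we have $\widehat{W}_1 = q^{-9} K_3$, and therefore
\begin{equation}
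	\widehat{W}_1(0) \leq q^{-4}, \qquad |\widehat{W}_1(\xi)| \leq q^{-5} \quad \forall \xi \neq 0.
	\label{eq:W1}
\end{equation}

\section{Restriction Estimates}
\label{sec:Restriction}
We call a density $f$ on $\Hm_3$ \emph{admissible} if $\|f\|_2^2 \leq q^3$. Parseval's identity bounds the total weight of an admissible density by $q^3$. In this section we improve that bound to $O(q^2)$. We first work on a single line, and then add up over the projective plane.

\subsection{Densities on a Line}
For a density $f$ on $\Hm_2$, write $f = 1 + F + G$, where $F = \sum_x F_x$ and $G$ is the rank two part. A first bound on $F$ follows by dropping the negative term in \eqref{eq:K2}. This is the argument of Koh et al.\ \cite[Lemma 4.1]{klp} for the cone in four dimensions.

\begin{lemma}
	\label{lemma:Hoffman}
	Every density $f = 1 + F + G$ on $\Hm_2$ satisfies $\|F\|_2^2 \leq 2q + 2 \|G\|_2^2 / q$.
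\end{lemma}
\begin{proof}
	By \eqref{eq:K2} and $f \geq 0$,
	\begin{equation*}
		\|F\|_2^2 = \iint f(H) f(H') K_2(H - H') \leq q - 1 + \frac{\|f\|_2^2}{q} \leq q + \frac{\|F\|_2^2 + \|G\|_2^2}{q},
	\end{equation*}
	and the claim follows by rearranging.
\end{proof}

The term $2q$ is too large to be summed over all lines. We will replace it by a constant, at the price of the heavy points and of a larger multiple of $\|G\|_2^2$. The proof uses two families of subsets of $\Hm_2$. For $s \in \Hm_2$, and for a pair $(x, c)$ of a point and an element of $\F_q$, let
\begin{equation*}
	\Gamma_s := \{ H : \det(H - s) = 0 \}, \qquad \Gamma_{(x,c)} := \{ H : H[x] = c \}.
\end{equation*}
Their intersections are bounded in the next lemma, which is proved in Appendix \ref{app:Intersections}.

\begin{lemma}
	\label{lemma:Intersections}
	Let $\sigma_1, \sigma_2, \sigma_3$ be distinct indices, each of either type. Then,
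	\begin{equation*}
		\mu(\Gamma_{\sigma_1}) \leq q^{-1}, \qquad
		\mu(\Gamma_{\sigma_1} \cap \Gamma_{\sigma_2}) \leq 2 q^{-2}, \qquad
		\mu(\Gamma_{\sigma_1} \cap \Gamma_{\sigma_2} \cap \Gamma_{\sigma_3}) \leq 2 q^{-3}.
	\end{equation*}
\end{lemma}

The idea is that $F$ is a sum of three-wise independent variables, and so has little skewness, while $F \geq -1 - G$ prevents it from having a long left tail. The cancellation of triple products corresponds to the vanishing Krein parameter of a generalized quadrangle of order $(q, q^2)$, cf.\ Cameron et al.\ \cite{cgs}. A few exceptional values could spoil the third moment, and we remove them by a projection.

\begin{lemma}
	\label{lemma:ThirdMoment}
	Let $f = 1 + F + G$ be a density on $\Hm_2$, and let $h$ be the total weight of its heavy points. Then,
	\begin{equation*}
		\|F\|_2^2 \lesssim 1 + q \|G\|_2^2 + h.
	\end{equation*}
\end{lemma}
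\begin{proof}
	Replace $f$ by the density $1 + \epsilon (f - 1)$, where $\epsilon^{-2} = 20 (1 + q \|G\|_2^2 + h)$. This multiplies $\|G\|_2^2$ and all weights by $\epsilon^2$, and creates no new heavy points. It therefore suffices to prove $\|F\|_2 \lesssim 1$ under the assumptions $q \|G\|_2^2 \leq \frac{1}{20}$ and $h \leq \frac{1}{20}$.

	The exceptional indices are
	\begin{equation*}
		S_1 := \{ s \in \Hm_2 : F(s) < -q \}, \qquad S_2 := \{ (x, c) : F_x(c) > 1 \}, \qquad S := S_1 \cup S_2.
	\end{equation*}
	Since $f \geq 0$, the negative part $F_- := \max\{-F, 0\}$ satisfies
	\begin{equation}
		F_- \leq 1 + |G|, \qquad \text{and hence} \qquad F_- \leq 2 |G| \text{ wherever } F_- \geq 2.
		\label{eq:NegativePart}
	\end{equation}
	Moreover, $z_x = q^{-1} \sum_c F_x(c)^2$, so $x$ is heavy whenever $(x, c) \in S_2$. It follows that
	\begin{equation}
		\sum_{s \in S_1} F(s)^2 \leq 4 q^4 \|G\|_2^2 \leq \frac{q^3}{5}, \qquad
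		\sum_{(x,c) \in S_2} F_x(c)^2 \leq q h \leq \frac{q}{20}.
		\label{eq:Exceptional}
	\end{equation}
	In particular, $|S| \leq q/5 + q/20 = q/4$.

	Let $\mathcal{E}$ be the space of real functions in the span of the rank one characters. Each $U \in \mathcal{E}$ is uniquely a sum $\sum_x U_x$, where $U_x$ is a function of $H[x]$ with mean zero. The functions
	\begin{equation*}
		k_s := q^{-2} K_2(\cdot - s), \qquad k_{(x,c)} := \mathbf{1}_{\Gamma_{(x,c)}} - 1/q
	\end{equation*}
	belong to $\mathcal{E}$, and for all $U \in \mathcal{E}$,
	\begin{equation}
		\int U k_s = q^{-2} U(s), \qquad \int U k_{(x,c)} = q^{-1} U_x(c).
		\label{eq:Reproducing}
	\end{equation}
	By \eqref{eq:K2} and \eqref{eq:Reproducing}, the Gram matrix of $(k_\sigma)_{\sigma \in S}$ has diagonal entries at least $(q-1)/q^2 \geq 1/(2q)$, and off-diagonal entries of absolute value at most $q^{-2}$. Its eigenvalues are thus at least $1/(4q)$. By \eqref{eq:Exceptional} and \eqref{eq:Reproducing}, we also have $\sum_{\sigma \in S} ( \int F k_\sigma )^2 \leq 1/(4q)$. The orthogonal projection $V = \sum_{\sigma \in S} v_\sigma k_\sigma$ of $F$ onto the span of these functions therefore satisfies
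	\begin{equation}
		\|V\|_2^2 \leq 1, \qquad \sum_{\sigma} v_\sigma^2 \leq 4q, \qquad \sum_{\sigma} |v_\sigma| \leq \sqrt{4q |S|} \leq q.
		\label{eq:Projection}
	\end{equation}

	Outside $S_1$ we have $|k_\sigma| \leq 1/q + \mathbf{1}_{\Gamma_\sigma}$ for all $\sigma \in S$. Hence $|V| \leq 1 + T$ outside $S_1$, where $T := \sum_\sigma |v_\sigma| \mathbf{1}_{\Gamma_\sigma}$. We expand $T^4$ and group the terms with one, two, and at least three distinct indices. Lemma \ref{lemma:Intersections} and \eqref{eq:Projection} give
	\begin{equation*}
		\int T^4 \leq \frac{1}{q} \sum_\sigma v_\sigma^4
		+ \frac{2}{q^2} \Big[ 4 \sum_\sigma |v_\sigma|^3 \sum_\sigma |v_\sigma| + 3 \Big( \sum_\sigma v_\sigma^2 \Big)^2 \Big]
		+ \frac{2}{q^3} \Big( \sum_\sigma |v_\sigma| \Big)^4 \lesssim q.
	\end{equation*}

	Now let $U := F - V$. By \eqref{eq:Reproducing}, $U$ vanishes on $S_1$, and $U_x(c) = 0$ for $(x, c) \in S_2$. The second property and Lemma \ref{lemma:RankOne}(ii) show that
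	\begin{equation}
		\int F U^2 = \sum_x \int F_x U_x^2 \leq \sum_x \|U_x\|_2^2 = \|U\|_2^2.
		\label{eq:Skew}
	\end{equation}
	Outside $S_1$ we have $F_- \leq q$, and so $F_-^3 \leq 8 + 4q G^2$ by \eqref{eq:NegativePart}. Since $U$ vanishes on $S_1$, we obtain
	\begin{equation}
		\frac{1}{2} \int F_- U^2 \leq \int_{\Hm_2 \setminus S_1} \left( F_-^3 + F_- V^2 \right)
		\leq 8 + 4q \|G\|_2^2 + \|V\|_2^2 + \|G\|_2 \|1 + T\|_4^2 \lesssim 1.
		\label{eq:LeftTail}
	\end{equation}
	Finally, $\int |F| \leq 2 + \|G\|_2 \leq 3$ and $|F| = F + 2F_-$. The Cauchy--Schwarz inequality, \eqref{eq:Skew} and \eqref{eq:LeftTail} yield
	\begin{equation*}
		\|U\|_2^4 = \Big( \int F U \Big)^2 \leq \int |F| \int |F| U^2 \lesssim \|U\|_2^2 + 1.
	\end{equation*}
	Hence $\|U\|_2 \lesssim 1$, and $\|F\|_2^2 = \|U\|_2^2 + \|V\|_2^2 \lesssim 1$.
\end{proof}

\subsection{Densities on the Plane}
It remains to control the heavy points. For this we count representations of a matrix as a sum of two rank one matrices, as in the even exponent method of Mockenhaupt and Tao \cite{mt}.

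\begin{lemma}
	\label{lemma:Heavy}
	The heavy points of an admissible density $f$ on $\Hm_3$ have total weight $O(q^2)$.
\end{lemma}
\begin{proof}
	Put $z_\ell := \sum_{x \in \ell} z_x$. If $z_\ell > 4q$, then Lemma \ref{lemma:Hoffman} applied to \eqref{eq:Marginal} gives $z_\ell \leq 4 \|G_\ell\|_2^2 / q$. Since $\sum_\ell \|G_\ell\|_2^2 \leq q^3$, the points on such lines have total weight at most $4q^2$. We discard these points.

	Fix $\zeta = 2^j / q \leq q$ with $j \geq 0$ an integer, and let $P$ be the set of remaining points with $\zeta \leq z_x < 2\zeta$. Write $w := \sum_{x \in P} z_x$, $n := |P|$ and $n_\ell := |P \cap \ell|$. Then,
	\begin{equation}
		n \leq w / \zeta, \qquad n_\ell \leq 4q / \zeta \quad \text{for every line } \ell.
		\label{eq:Counts}
	\end{equation}
	Let $\Phi_\ell$ be the sum of $F_x F_y$ over the ordered pairs of distinct points in $P \cap \ell$. By Lemma \ref{lemma:RankOne}(i), all frequencies of $\Phi_\ell$ have range $\ell$, so the $\Phi_\ell$ are mutually orthogonal. By Lemma \ref{lemma:RankOne}(iii), each frequency has at most $n_\ell$ representations $txx^* + t'yy^*$ with $x, y \in P \cap \ell$. Applying Cauchy--Schwarz to each Fourier coefficient gives
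	\begin{equation*}
		\|\Phi_\ell\|_2^2 \leq n_\ell \sum_{x, y \in P \cap \ell,\ x \neq y} z_x z_y \leq 4 \zeta^2 n_\ell^2 (n_\ell - 1).
	\end{equation*}
	With $\Lambda := \sum_\ell n_\ell^2 (n_\ell - 1)$, Jensen's inequality for the density $f$ then shows that
	\begin{equation*}
		w^2 = \Big( \int f \sum_{x \in P} F_x \Big)^2
		\leq \sum_{x \in P} \int (1 + F_x) F_x^2 + \int f \sum_\ell \Phi_\ell
		\leq q w + 2 q^{3/2} \zeta \sqrt{\Lambda}.
	\end{equation*}
	Consequently,
	\begin{equation}
		w \leq 2q \qquad \text{or} \qquad w^4 \leq 16 q^3 \zeta^2 \Lambda.
		\label{eq:Dichotomy}
	\end{equation}

	We bound $\Lambda$ in two ways. Two points lie on exactly one line, so $\sum_\ell n_\ell (n_\ell - 1) = n(n-1)$. By \eqref{eq:Counts} we get $\Lambda \leq 4q w^2 / \zeta^3$, and \eqref{eq:Dichotomy} gives
	\begin{equation}
		w \lesssim q + q^2 \zeta^{-1/2}.
		\label{eq:LargeZeta}
	\end{equation}

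	For the second bound, note that $\sum_\ell n_\ell = (q^2 + 1) n$ and $\sum_\ell n_\ell^2 = n^2 + q^2 n$. The mean $\bar{n}$ of the $n_\ell$ therefore satisfies $\bar{n} \leq n / q^2$ and $\sum_\ell (n_\ell - \bar{n})^2 \leq q^2 n$. The lines with $n_\ell \leq 2 \bar{n}$ contribute at most $2 n^3 / q^2$ to $\Lambda$. The lines with $2 \bar{n} < n_\ell \leq 2 \sqrt{n}$ have $n_\ell^3 \leq 8 \sqrt{n} (n_\ell - \bar{n})^2$, and contribute at most $8 q^2 n^{3/2}$.

	Consider next the lines with $n_\ell > 2 \sqrt{n}$. Any $k$ of them cover at least $\sum n_\ell - \binom{k}{2}$ points of $P$, which exceeds $n$ if $k = \lceil \sqrt{n} \rceil \geq 1$. So there are at most $\sqrt{n}$ such lines, and their $n_\ell$ sum to at most $2n$. By \eqref{eq:Counts}, they contribute at most $32 q^2 n / \zeta^2$. Substituting $n \leq w / \zeta$ in the three contributions, we find
	\begin{equation*}
		q^3 \zeta^2 \Lambda \lesssim q w^3 / \zeta + q^5 \zeta^{1/2} w^{3/2} + q^5 w / \zeta.
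	\end{equation*}
	Together with \eqref{eq:Dichotomy}, this gives
	\begin{equation}
		w \lesssim q + q^2 \left( (q\zeta)^{-1} + \zeta^{1/5} + (q\zeta)^{-1/3} \right).
		\label{eq:SmallZeta}
	\end{equation}
	We now sum \eqref{eq:SmallZeta} over the values $1/q \leq \zeta \leq 1$, and \eqref{eq:LargeZeta} over the values $1 < \zeta \leq q$. The geometric series are bounded, so the total is $O(q \ln q + q^2) = O(q^2)$.
\end{proof}

The restriction estimate follows by combining the last two lemmas.
\begin{theorem}
	\label{thm:Restriction}
	Let $q$ be an odd prime, and let $f$ be a density on $\Hm_3$ with $\|f\|_2^2 \leq q^3$. Then,
	\begin{equation*}
		\sum_{\rank \xi = 1} |\widehat{f}(\xi)|^2 \lesssim q^2.
	\end{equation*}
\end{theorem}
\begin{proof}
	The left hand side equals $\sum_x z_x$. Apply Lemma \ref{lemma:ThirdMoment} to each $f_\ell$ and sum over all lines. Since every point lies on $q^2 + 1$ lines, Lemma \ref{lemma:Heavy} gives
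	\begin{equation*}
		(q^2 + 1) \sum_x z_x \lesssim q^4 + q \sum_\ell \|G_\ell\|_2^2 + (q^2 + 1) \sum_{x \text{ heavy}} z_x \lesssim q^4. \qedhere
	\end{equation*}
\end{proof}

The order $q^2$ cannot be improved. The symmetric matrices over $\F_q$ supported on the leading $2 \times 2$ block form a three-dimensional subspace of $\Hm_3$ with $q^2 - 1$ elements of rank one. The uniform density on its annihilator is admissible, and has Fourier coefficient $1$ at each of them.

We will use Theorem \ref{thm:Restriction} in the following form.
\begin{corollary}
	\label{cor:Ambient}
	For all admissible densities $f$ and $g$ on $\Hm_3$, we have $\iint f(H) g(H') W_2(H - H') \lesssim 1/q$.
\end{corollary}
\begin{proof}
	The density $(f + g)/2$ is admissible and $W_2 \geq 0$, so at the cost of a factor $4$ we may assume $f = g$. By \eqref{eq:K3}, we have $W_2 \leq q^{-3} K_3 + q^{-1} + q W_1$ pointwise. Using \eqref{eq:W1}, the double integral is therefore at most
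	\begin{equation*}
		q^{-3} \sum_{\rank \xi = 1} |\widehat{f}(\xi)|^2 + q^{-1} + q \left( q^{-4} + q^{-5} \|f\|_2^2 \right) \lesssim 1/q. \qedhere
	\end{equation*}
\end{proof}

\section{Copositivity Conditions}
\label{sec:Copositivity}
We next show that Corollary \ref{cor:Ambient} survives the sampling step of Algorithm \ref{alg:Instance}. Let $\mathcal{D}$ be the convex hull of the functions $W_2(\cdot - H)$ with $H \in \Hm_3$. Its elements take values in $[0, 1]$. The first lemma says that the sample does not visit any of their superlevel sets too often. Its proof uses Maurey's empirical method \cite{pisier}.

\begin{lemma}
	\label{lemma:Net}
	Let $H_1, ..., H_m$ be as in Algorithm \ref{alg:Instance}. With probability at least $9/10$,
	\begin{equation}
		\left| \{ i : \varphi(H_i) \geq 4\lambda \} \right| \leq 2 m \mu\{ \varphi > \lambda \} + 310 \lambda^{-1} \ln^2 q
		\label{eq:Net}
	\end{equation}
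	holds simultaneously for all $\varphi \in \mathcal{D}$ and all integer powers $\lambda$ of two in $[1/q, 1]$.
\end{lemma}
\begin{proof}
	Fix $\lambda$, and let $k := \lceil 30 \lambda^{-1} \ln q \rceil \leq 31 \lambda^{-1} \ln q$. Let $\mathcal{T}$ be the family of sets $\{ \psi \geq 2\lambda \}$, where $\psi$ is an average of $k$ translates of $W_2$, repetitions allowed. Then $|\mathcal{T}| \leq q^{9k}$.

	Given $\varphi \in \mathcal{D}$, draw the $k$ translates independently according to the convex weights of $\varphi$. By Chernoff's bounds, a fixed $H$ with $\varphi(H) \geq 4\lambda$ has $\psi(H) < 2\lambda$ with probability at most $\exp(-k\lambda/2)$, and a fixed $H$ with $\varphi(H) \leq \lambda$ has $\psi(H) \geq 2\lambda$ with probability at most $\exp(-k\lambda/3)$. Both probabilities are at most $q^{-10}$, while $|\Hm_3| = q^9$. Hence some $T \in \mathcal{T}$ satisfies
	\begin{equation*}
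		\{ \varphi \geq 4\lambda \} \subseteq T \subseteq \{ \varphi > \lambda \}.
	\end{equation*}

	For fixed $T$, the number $N_T$ of indices $i$ with $H_i \in T$ satisfies $\mathbb{E} \exp(N_T) \leq \exp(2 m \mu(T))$. By Markov's inequality, $N_T > 2 m \mu(T) + 10 k \ln q$ has probability at most $q^{-10k}$. A union bound over $\mathcal{T}$ shows that \eqref{eq:Net} fails for this $\lambda$ with probability at most $q^{-k} \leq q^{-30}$. There are at most $q$ values of $\lambda$.
\end{proof}

Call a vector $a \in \mathbb{R}^m$ \emph{admissible} if $a \geq 0$, $e^\top a = 1$ and $a^\top a \leq q^{-3}$. Since $m = q^6$, this is the analogue of an admissible density on the sample. We can now pass from admissible densities to admissible vectors.

\begin{lemma}
	\label{lemma:Transfer}
	Assume that the event of Lemma \ref{lemma:Net} occurs. Let $\beta \geq 1$, and let $\varphi \in \mathcal{D}$ satisfy $\int g \varphi \leq \beta / q$ for every admissible density $g$. Then $\sum_i a_i \varphi(H_i) \lesssim \beta / q$ for every admissible vector $a$.
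\end{lemma}
\begin{proof}
	Let $u := \max\{ \varphi - 2\beta/q, 0 \}$. We claim that $\|u\|_2 \leq 2 \beta q^{-5/2}$. If $u \neq 0$, the density $g_0 := u / \int u$ has $\int g_0 \varphi \geq 2\beta/q$, and so it is not admissible. Thus $\epsilon := q^{3/2} / (2 \|g_0\|_2) < 1$. The density $g := 1 - \epsilon + \epsilon g_0$ has $\|g\|_2^2 \leq 1 + q^3/4$, so it is admissible, and
	\begin{equation*}
		\beta / q \geq \int g \varphi \geq \epsilon \int g_0 u = \tfrac{1}{2} q^{3/2} \|u\|_2.
	\end{equation*}
	This proves the claim.

	Let $\lambda_0$ be the power of two in $[4\beta/q, 8\beta/q)$, and let $\lambda$ run over the powers of two in $[\lambda_0, 1]$. For these values, $\varphi > \lambda$ implies $u > \lambda/2$, so $\sum_\lambda \lambda^2 \mu\{ \varphi > \lambda \} \leq 6 \|u\|_2^2$. By \eqref{eq:Net},
	\begin{equation*}
		\sum_{i : \varphi(H_i) \geq 4\lambda_0} \varphi(H_i)^2
		\leq \sum_\lambda 64 \lambda^2 \left| \{ i : \varphi(H_i) \geq 4\lambda \} \right|
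		\lesssim q^6 \|u\|_2^2 + \ln^2 q \lesssim \beta^2 q.
	\end{equation*}
	By Cauchy--Schwarz, these indices contribute $O(q^{-3/2} \cdot \beta q^{1/2})$ to $\sum_i a_i \varphi(H_i)$. The other indices contribute at most $4\lambda_0 \leq 32 \beta / q$.
\end{proof}

Applying this lemma once to each argument of the bilinear form gives the cut.
\begin{theorem}
	\label{thm:Copositive}
	There is an absolute constant $C_0$ such that, for every odd prime $q$, the matrix $X = C_0 (q^2 I + J/q) - A_2$ in Algorithm \ref{alg:Instance} is copositive with probability at least $9/10$.
\end{theorem}
\begin{proof}
	Assume that the event of Lemma \ref{lemma:Net} occurs. For an admissible density $g$ and an admissible vector $a$, the functions
	\begin{equation*}
		\varphi_g := \int g(H) W_2(\cdot - H) \, d\mu(H), \qquad \varphi_a := \sum_i a_i W_2(\cdot - H_i)
	\end{equation*}
	belong to $\mathcal{D}$. By Corollary \ref{cor:Ambient}, Lemma \ref{lemma:Transfer} applies to $\varphi_g$ with $\beta = O(1)$. Since $W_2$ is even, it gives
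	\begin{equation*}
		\int g \varphi_a = \sum_i a_i \varphi_g(H_i) \lesssim 1/q.
	\end{equation*}
	This holds for every admissible $g$, so Lemma \ref{lemma:Transfer} also applies to $\varphi_a$ with $\beta = O(1)$. (The dependence of $\varphi_a$ on the sample is harmless, because \eqref{eq:Net} holds on all of $\mathcal{D}$.) We conclude that $a^\top A_2 a = \sum_i a_i \varphi_a(H_i) \leq C_1 / q$ for all admissible $a$, where $C_1$ is an absolute constant.

	Now let $a \geq 0$ satisfy $e^\top a = 1$ and $a^\top a > q^{-3}$. With $\epsilon^{-2} = 2 q^3 a^\top a$, the vector $b := \epsilon a + (1 - \epsilon) e / m$ has $b^\top b \leq 1/m + \epsilon^2 a^\top a \leq q^{-3}$, so it is admissible. Since $A_2 \geq 0$,
	\begin{equation*}
		a^\top A_2 a \leq \epsilon^{-2} b^\top A_2 b \leq 2 C_1 q^2 a^\top a.
	\end{equation*}
	In both cases $a^\top X a \geq 0$ if we take $C_0 = 2 C_1$.
\end{proof}

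\section{Depth of cut proof for Algorithm \ref{alg:Instance}}
\label{sec:Depth}
We begin with the lower bound in \eqref{eq:Main}, which limits what any construction can achieve. Only three completely positive matrices are needed for it.

\begin{lemma}
	\label{lemma:Lower}
	Every nonzero $Y \in \DNN_m$ satisfies $\gamma(Y) \geq m^{-1/8}$.
\end{lemma}
\begin{proof}
	Assume $\|Y\| = 1$, and write $\gamma = \gamma(Y)$ and $t_k = \tr Y^k > 0$. By the Perron--Frobenius theorem, the largest eigenvalue $\lambda_1$ of $Y$ has a unit eigenvector $v \geq 0$. The matrices $I$, $vv^\top$ and $Y^2 = YY^\top$ are completely positive, so
	\begin{equation*}
		t_1 \leq \gamma \sqrt{m}, \qquad \lambda_1 \leq \gamma, \qquad t_3 \leq \gamma \sqrt{t_4}.
	\end{equation*}
	Since $Y$ is positive semidefinite, $t_4 \leq \lambda_1 t_3$ and $t_2^2 \leq t_1 t_3$. The first inequality gives $t_3 \leq \gamma^2 \lambda_1 \leq \gamma^3$. The second then gives $1 \leq \gamma^4 \sqrt{m}$.
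\end{proof}

All ingredients for the main result are now in place.
\begin{theorem}
	\label{thm:Main}
	Let $q$ be an odd prime, and let $Y$ and $X$ be the matrices of order $m = q^6$ returned by Algorithm \ref{alg:Instance}. Then $Y \in \DNN_m$, and with probability at least $4/5$,
	\begin{equation*}
		X \in \COP_m \qquad \text{and} \qquad \|X + Y\| \lesssim m^{-1/12} \|Y\|.
	\end{equation*}
	Moreover, there is an absolute constant $C$ such that $m^{-1/8} \leq \gamma_m \leq C m^{-1/12}$ for every $m \geq 1$.
\end{theorem}
\begin{proof}
	The matrix $M := [K_3(H_i - H_j)]_{ij}$ is positive semidefinite, because $K_3$ is a sum of characters. By \eqref{eq:K3},
	\begin{align}
		Y &= q^{-3} M + q^{-3} (q^2 - q + 1) J + (A_1 + qI)^2 \label{eq:YPSD} \\
		&= A_2 + (q + 1) A_1 + (q^2 - q + 1) A_0 + A_1^2 + q^2 I. \label{eq:YNonneg}
	\end{align}
	The first expression shows that $Y$ is positive semidefinite, and the second that its entries are nonnegative integers. Hence $Y \in \DNN_m$, and by \eqref{eq:YPSD},
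	\begin{equation}
		\|Y\|^2 \geq e^\top Y e \geq q^{-3} (q^2 - q + 1) m^2 \geq q^{11} / 2.
		\label{eq:NormY}
	\end{equation}

	The term $A_2$ cancels in $X + Y$, and we estimate the other terms. We have $\|q^2 I\| = \|J/q\| = q^5$. With $\rho := \int W_1 \leq q^{-4}$,
	\begin{equation*}
		\mathbb{E} \|A_0\|^2 \leq m + m^2 q^{-9} \leq 2 q^6, \qquad \mathbb{E} \|A_1\|^2 \leq m^2 \rho \leq q^8.
	\end{equation*}
	The quantity $\|A_1^2\|^2 = \tr A_1^4$ counts closed walks of length four in a graph without loops. Such a walk visits two, three or four distinct vertices, so
	\begin{equation*}
		\mathbb{E} \|A_1^2\|^2 \leq m^2 \rho + 2 m^3 \rho^2 + m^4 \sum_\xi \widehat{W}_1(\xi)^4 \lesssim q^{10}.
	\end{equation*}
	Here we used $\sum_\xi \widehat{W}_1(\xi)^4 \leq \rho^4 + q^{-10} \rho \leq 2 q^{-14}$, which follows from \eqref{eq:W1} and Parseval's identity. By \eqref{eq:YNonneg}, we find $\mathbb{E} \|X + Y\|^2 \lesssim q^{10}$.

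	Markov's inequality and Theorem \ref{thm:Copositive} now show that, with probability at least $4/5$, the matrix $X$ is copositive and $\|X + Y\| \lesssim q^5$. By \eqref{eq:NormY}, the latter gives $\|X + Y\| \lesssim q^{-1/2} \|Y\| = m^{-1/12} \|Y\|$. For such a pair and any $Z \in \CP_m$ with $\|Z\| \leq 1$,
	\begin{equation*}
		\langle Y, Z \rangle \leq \langle X + Y, Z \rangle \lesssim m^{-1/12} \|Y\|.
	\end{equation*}
	Thus $\gamma_m \lesssim m^{-1/12}$ when $m = q^6$.

	Appending zero rows and columns to $Y$ does not change $\gamma(Y)$, since principal submatrices of completely positive matrices are completely positive. So $\gamma_m$ is nonincreasing in $m$. For $m \geq 3^6$, Bertrand's postulate provides an odd prime $q$ with $m/64 \leq q^6 \leq m$, and smaller $m$ are covered by $\gamma_m \leq 1$. This proves the upper bound for all $m$. The lower bound is Lemma \ref{lemma:Lower}.
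\end{proof}

In terms of problem \eqref{eq:Separation} and of the dual cones, the result reads as follows.
\begin{corollary}
	The largest depth $\delta_m$ equals the largest distance from a copositive matrix of norm one to $\SPN_m$. For some absolute constant $C$ and all $m$,
	\begin{equation*}
		1 - C m^{-1/6} \leq \delta_m \leq 1 - \tfrac{1}{2} m^{-1/4}.
	\end{equation*}
\end{corollary}
\begin{proof}
	By Moreau's decomposition, the distance from $X$ to $\SPN_m$ is the maximum of $-\langle X, Y \rangle$ over all $Y \in \DNN_m$ with $\|Y\| \leq 1$. Both quantities in the first claim therefore equal the maximum of $-\langle X, Y \rangle$ over $X \in \COP_m$ and $Y \in \DNN_m$ in the unit ball. The bounds follow from $\delta_m = \sqrt{1 - \gamma_m^2}$ and Theorem \ref{thm:Main}.
\end{proof}

\section{Conclusion}
The shallow cuts observed by Badenbroek and de Klerk \cite{bdk} do not persist in high dimension. A doubly nonnegative matrix can be almost orthogonal to the whole completely positive cone, and Algorithm \ref{alg:Instance} generates such a matrix, together with a cut of depth $1 - O(m^{-1/6})$, in time polynomial in $m$. The construction is asymptotic: its smallest instance has order $729$, and we have not optimized the constants.

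We have not determined the exact decay of $\gamma_m$, which lies between $m^{-1/8}$ and a multiple of $m^{-1/12}$. A smaller upper bound would need different instances. Indeed, for large $q$ the matrices in Theorem \ref{thm:Main} have $\|Y\| \lesssim \|A_2\|$ and $\langle Y, J \rangle \geq \|A_2\|^2$, so by \eqref{eq:NormY} their cosine with $J$ is already of order $m^{-1/12}$. It would also be interesting to know whether the distance still tends to one when $\SPN_m$ is replaced by a fixed higher level of Parrilo's hierarchy \cite{parrilo}.

\appendix

\section{Intersections of cones and hyperplanes}
\label{app:Intersections}
We prove Lemma \ref{lemma:Intersections} by embedding $\Hm_2$ in an elliptic quadric, the classical generalized quadrangle of order $(q, q^2)$ that also appears in \cite{gsm}. We use two standard counts (see Hirschfeld and Thas \cite[Chapter 1]{ht}). A nondegenerate quadratic form over $\F_q$ has $q + 1$ singular one-dimensional subspaces in dimension three, and $q^2 + 1$ in dimension four if its Witt index is one.

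The first bound in the lemma is immediate, since $|\Gamma_{(x,c)}| = q^3$ and $|\Gamma_s| = (q-1)(q^2+1) + 1 \leq q^3$.

For the other two, consider the quadratic form $Q(u, v, H) := \det H - uv$ on $\F_q \times \F_q \times \Hm_2$. Since $\det H = H_{11} H_{22} - H_{12}^{q+1}$, it is the sum of two hyperbolic planes and an anisotropic plane. So $Q$ is nondegenerate of Witt index two. Its polar form is
\begin{equation*}
	b\big( (u, v, H), (u', v', H') \big) = \tr(H \adj H') - uv' - u'v,
\end{equation*}
where $\adj$ denotes the adjugate. Put
\begin{equation*}
	p_s := (1, \det s, s), \qquad p_{(x,c)} := (0, c, \adj(xx^*)).
\end{equation*}
These vectors are singular, and distinct indices give non-proportional vectors. For $H \in \Hm_2$ we have $b(p_H, p_s) = -\det(H - s)$ and $b(p_H, p_{(x,c)}) = H[x] - c$. Thus $H \in \Gamma_\sigma$ if and only if $p_H$ is orthogonal to $p_\sigma$. It remains to count the singular one-dimensional subspaces orthogonal to two or three of the $p_\sigma$.

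If two of the $p_\sigma$ are orthogonal, they span a maximal totally singular subspace. Every singular vector orthogonal to both lies in that subspace, so the count is at most $q + 1$. Two non-orthogonal $p_\sigma$ span a hyperbolic plane. Its orthogonal complement has dimension four and Witt index one, so the count is $q^2 + 1$. Three pairwise non-orthogonal $p_\sigma$ have Gram determinant $2 b(p_{\sigma_1}, p_{\sigma_2}) b(p_{\sigma_1}, p_{\sigma_3}) b(p_{\sigma_2}, p_{\sigma_3}) \neq 0$. Their orthogonal complement is nondegenerate of dimension three, so the count is $q + 1$. Dividing by $|\Hm_2| = q^4$ proves the lemma.

\end{document}
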